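# A shorter proof of the GMRES perturbation bound, with application to approximate deflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much perturbation theory does it take to control GMRES when $A$ is replaced by $A+E$? Sifuentes, Embree, and Morgan bounded the increase in the residual norm in terms of the $\delta$-pseudospectrum of $A$, for any $\delta>\|E\|$, by expanding the perturbed resolvent in a series. We obtain their bound, with the same constant and no extra hypotheses, by subtracting two shifted linear systems. Their Cauchy integral is retained. We show that the arc length it contributes cannot be reduced when the bound is posed on an enclosing smooth lemniscate that excludes the origin. We also shorten their analysis of approximate deflation, under the same invertibility and separation hypotheses, and supply a term missing from one of its bounds.

**Key words.** GMRES, pseudospectra, shifted linear systems, deflation

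**AMS subject classifications.** 65F10, 65F08, 47A10, 47A55

## 1. Introduction

A linear system is often close to another one on which GMRES is well understood. The main theorem of Sifuentes, Embree, and Morgan [10, Thm. 2.1] transfers this understanding by bounding the amount by which the residual norm for $A+E$ can exceed that for $A$. Carr, de Sturler, and Embree [2] have applied it to perturbed low-rank modifications of the identity.

The proof in [10], the simplest earlier one known to us, inserts the residual polynomial for $A$ into the perturbed problem and estimates a Cauchy integral in the manner of Trefethen [12]. To bound the integrand it follows Rinehart [8]: the perturbed resolvent is factored and expanded in a Neumann series, whose tail is estimated term by term and summed. A second characterization of pseudospectra is used to locate the eigenvalues of $A+E$.

Section 2.1 keeps the polynomial and the integral, and replaces the rest by one triangle inequality and one subtraction. It needs no factorization, series, or second characterization. The original proof is already short, so the saving is modest, and the ingredients are classical:

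- The triangle inequality is the one behind the stability of pseudospectra [5, sect. 2.3].
- The subtraction is the second resolvent identity applied to a vector. Related estimates serve for spectral projectors and the matrix sign function in [1].
- Integrating the errors of shifted systems is a familiar way to analyze Krylov approximations to matrix functions [3].

The proof of the main theorem is complete at the end of section 2.1, and section 2.2 gives the companion bound [10, Thm. 2.3]. Section 3 examines whether the remaining contour estimate can be improved. Sections 4 and 5 concern deflation, where a projector identity replaces a longer block computation.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_j$ for the coordinate vectors, and $\mathcal P_k$ for the polynomials of degree at most $k$.

## 2. GMRES for a perturbed matrix

Let $A,E\in\mathbb C^{n\times n}$ and $0\ne b\in\mathbb C^n$. Started from zero, GMRES produces residuals $r_k$ for $Ax=b$ and $\rho_k$ for $(A+E)x=b$ with

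$$
\|r_k\|=\min_{p\in\mathcal P_k,\ p(0)=1}\|p(A)b\|,\qquad
\|\rho_k\|=\min_{\phi\in\mathcal P_k,\ \phi(0)=1}\|\phi(A+E)b\|.
$$

Let $p_k$ be any minimizer for the first problem, so that $r_k=p_k(A)b$.

The $\delta$-pseudospectrum, where the resolvent norm exceeds $1/\delta$, is the bounded open set

$$
\sigma_\delta(A)=\{z\in\mathbb C:\ \|(zI-A)x\|<\delta\|x\|\text{ for some }x\}.
$$

Let $\Gamma$ be its positively oriented boundary and $L_\delta$ the length of that boundary.¹ We use Cauchy's formula [7, Chap. 1]: if $p$ is a polynomial and all eigenvalues of $B\in\mathbb C^{n\times n}$ lie in $\sigma_\delta(A)$, then

$$
p(B)b=\frac1{2\pi i}\int_\Gamma p(z)(zI-B)^{-1}b\,dz. \tag{2.1}
$$

> ¹ This contour, also used in [10], makes sense for every $\delta>0$. The boundary lies in the compact real algebraic curve $\det((zI-A)^*(zI-A)-\delta^2I)=0$, a finite graph with rectifiable edges. Add the oriented boundaries of the faces contained in $\sigma_\delta(A)$. Shared edges cancel, leaving a cycle in $\partial\sigma_\delta(A)$, of length at most $L_\delta$, that winds once around each point of $\sigma_\delta(A)$.

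### 2.1. Two shifted systems

Suppose $\|E\|\le\varepsilon<\delta$. If $z\notin\sigma_\delta(A)$, in particular if $z\in\Gamma$, then every vector $x$ satisfies

$$
\|(zI-A)x\|\ge\delta\|x\|,\qquad\text{and hence}\qquad
\|(zI-A-E)x\|\ge(\delta-\varepsilon)\|x\|. \tag{2.2}
$$

Both matrices are therefore invertible at such points, so (2.1) applies to $A$ and to $A+E$. Define $u=u(z)$ and $v=v(z)$ by

$$
(zI-A)u=b,\qquad (zI-A-E)v=b.
$$

Subtraction gives $(zI-A-E)(v-u)=Eu$, so by (2.2),

$$
\|v-u\|\le\frac{\varepsilon\|u\|}{\delta-\varepsilon}
\le\frac{\varepsilon\|b\|}{(\delta-\varepsilon)\delta}. \tag{2.3}
$$

The minimality of $\rho_k$ and formula (2.1) give

$$
\|\rho_k\|\le\|p_k(A+E)b\|
=\Big\|r_k+\frac1{2\pi i}\int_\Gamma p_k(z)\,(v-u)\,dz\Big\|.
$$

Estimating the integral by (2.3) proves the main theorem.

**Theorem 2.1** ([10, Thm. 2.1]). *If $\|E\|\le\varepsilon<\delta$, then at every step $k$,*

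$$
\frac{\|\rho_k\|}{\|b\|}\le\frac{\|r_k\|}{\|b\|}
+\Big(\frac{\varepsilon}{\delta-\varepsilon}\Big)\Big(\frac{L_\delta}{2\pi\delta}\Big)
\sup_{z\in\sigma_\delta(A)}|p_k(z)|. \tag{2.4}
$$

The pseudospectrum may be disconnected and may contain the origin. After exact convergence, any minimizer $p_k$ is allowed. Fixing $\delta$ and taking $\varepsilon\le\delta/2$ gives the $O(\varepsilon)$ estimate of [10, Cor. 2.2].

### 2.2. Different right-hand sides

Now define $u$ by $(zI-A)u=c$, for an arbitrary vector $c$. The subtraction reads $(zI-A-E)(v-u)=b-c+Eu$, so every polynomial $p$ satisfies

$$
\|p(A+E)b-p(A)c\|\le
\frac{L_\delta}{2\pi(\delta-\varepsilon)}
\Big(\|b-c\|+\frac\varepsilon\delta\|c\|\Big)
\sup_{z\in\sigma_\delta(A)}|p(z)|. \tag{2.5}
$$

We recall an extension of [10] to perturbed right-hand sides from Gaul's thesis [6]. We have not compared its proof with this one, and we claim no priority for (2.5). The choice $c=0$ gives the companion bound.

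**Theorem 2.2** ([10, Thm. 2.3]). *If $\|E\|\le\varepsilon<\delta$, then at every step $k$,*

$$
\frac{\|\rho_k\|}{\|b\|}\le
\Big(1+\frac{\varepsilon}{\delta-\varepsilon}\Big)\Big(\frac{L_\delta}{2\pi\delta}\Big)
\min_{\phi\in\mathcal P_k,\ \phi(0)=1}\ \sup_{z\in\sigma_\delta(A)}|\phi(z)|.
$$

## 3. An extremal example

The only analytic estimate left in section 2.1 bounds an integral by the length of the contour times the maximum of the integrand. For a natural class of regions, the GMRES bound implies that estimate in return.

Let $q$ be a nonconstant polynomial with $|q(0)|>1$. In this section $\Omega=\{|q|<1\}$ and $\Gamma=\{|q|=1\}$. Assume that $q'\ne0$ on $\Gamma$, and let $L$ be the length of $\Gamma$. Whenever $\sigma_\delta(A)\subset\Omega$ and $\|E\|\le\varepsilon<\delta$, the proof in section 2.1 gives

$$
\frac{\|\rho_k\|-\|r_k\|}{\|b\|}\le
\Big(\frac{\varepsilon}{\delta-\varepsilon}\Big)\Big(\frac{\Lambda}{2\pi\delta}\Big)\sup_{z\in\Omega}|p_k(z)| \tag{3.1}
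$$

with $\Lambda=L$.

**Proposition 3.1.** *Fix such a region $\Omega$. Suppose (3.1) holds with a constant $\Lambda$ for all $n,k,A,E,b,\varepsilon,\delta$ satisfying these conditions. Then $\Lambda\ge L$.*

*Proof.* Let $g$ be a rational function whose finite poles lie in $\Omega$, with $\max_\Gamma|g|=1$. We first show that $|\int_\Gamma g\,dz|\le\Lambda$. Choose $j$ so large that $f_1=q^{-j}$ and $f_2=gq^{-j}$ are $O(z^{-2})$ at infinity. By the maximum principle, $|f_1|,|f_2|\le1$ outside $\Omega$.

Write $f_1$ with denominator $q^{2j}$, and write $f_2$ in lowest terms. For $\ell=1,2$, let $N_\ell$ be the companion matrix of the denominator and $x_\ell$ a cyclic vector. The map $y^*\mapsto y^*(zI-N_\ell)^{-1}x_\ell$ is injective. By counting dimensions, its range contains every strictly proper fraction with that denominator. Thus $f_\ell=y_\ell^*(zI-N_\ell)^{-1}x_\ell$ for some $y_\ell\neq0$, and the decay at infinity forces $y_\ell^*x_\ell=0$. After a similarity transformation we may take $x_\ell=e_1$ and $y_\ell=e_2$.

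For $t\ge1$, put $A_\ell=DN_\ell D^{-1}$, where $D=\operatorname{diag}(t^{-1},t,1,\dots,1)$ has the appropriate size. The $(2,1)$ entry of $(zI-A_\ell)^{-1}$ is $t^2f_\ell(z)$, and all other entries are $O(t)$, uniformly outside $\Omega$. Both resolvent norms are therefore at most $t^2+\kappa t$ there, with $\kappa$ independent of $t$. Set

$$
A=\begin{bmatrix}A_1&0\\0&A_2\end{bmatrix},\quad
E=\varepsilon\begin{bmatrix}0&0\\e_1e_2^*&0\end{bmatrix},\quad
b=\begin{bmatrix}e_1\\0\end{bmatrix},\quad
\delta=\frac1{t^2+\kappa t},
$$

and $k=2j\deg q$. Then $\sigma_\delta(A)\subset\Omega$, $r_k=0$, and $p_k=(q/q(0))^{2j}$.

Write $\rho_k=\phi_k(A+E)b$, with $\phi_k$ a residual polynomial. The first block of this vector is $\phi_k(A_1)e_1$. By Cauchy's formula, the second entry of its second block is

$$
\frac{\varepsilon t^4}{2\pi i}\int_\Gamma\phi_kf_1f_2\,dz .
$$

Let $\varepsilon\to0$ with $t$ fixed. Then $\rho_k\to0$. Since $\phi\mapsto(\phi(0),\phi(A_1)e_1)$ is injective on $\mathcal P_k$, it follows that $\phi_k\to p_k$. Moreover, $p_kf_1f_2=q(0)^{-2j}g$ and $\sup_\Omega|p_k|=|q(0)|^{-2j}$. Dividing (3.1) by $\varepsilon$ and passing to the limit gives

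$$
t^4\Big|\int_\Gamma g\,dz\Big|\le\Lambda(t^2+\kappa t)^2.
$$

Letting $t\to\infty$ proves that $|\int_\Gamma g\,dz|\le\Lambda$.

Let $T$ be the unit tangent to $\Gamma$. Its conjugate $\overline T$ is real analytic on $\Gamma$, and so extends holomorphically to a neighborhood. By Runge's theorem [9, Thm. 13.6], such a function is a uniform limit on $\Gamma$ of rational functions with poles in any prescribed set that meets every component of the complement of $\Gamma$ in the Riemann sphere. The set $\Omega\cup\{\infty\}$ qualifies, because $\{|q|>1\}$ has no bounded component. Normalizing these approximants and passing to the limit, we obtain $\Lambda\ge\int_\Gamma\overline T\,dz=L$. ∎

## 4. Approximate deflation

We adopt the setting of [10, sect. 4]. Let $A$ be nonsingular, let $V=[V_r\ \widehat V_r]$ be unitary, and put

$$
H_r=V_r^*AV_r,\quad \widehat H_r=\widehat V_r^*A\widehat V_r,\quad
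J=V_r^*A\widehat V_r,\quad R=AV_r-V_rH_r.
$$

Write $h=\|R\|$, which equals $h_{r+1,r}$ for an Arnoldi basis, and $s=\min_{\|S\|=1}\|SH_r-\widehat H_rS\|$. Assume that

$$
H_r\text{ is invertible}\qquad\text{and}\qquad 4h\|J\|<s^2. \tag{4.1}
$$

Under the second condition, Stewart's theorem [11, Thm. V.2.1] provides a matrix $P$ with $\|P\|\le2h/s$ such that the range of $V_r+\widehat V_rP$ is invariant under $A$. Let the columns of $X$ be an orthonormal basis for this range. The exact and approximate preconditioners are

$$
M_D^{-1}=I-XX^*+X(X^*AX)^{-1}X^*,\qquad
M^{-1}=I-V_rV_r^*+V_rH_r^{-1}V_r^*.
$$

To compare them we use the direct rotation of Davis and Kahan [4],

$$
U=(I+K)(I-K^2)^{-1/2},\qquad K=\widehat V_rPV_r^*-V_rP^*\widehat V_r^* .
$$

**Theorem 4.1.** *Let $A$ be nonsingular, assume (4.1), and put $\mu=\big(2-2s/\sqrt{s^2+4h^2}\big)^{1/2}$. Then $U$ is unitary, $\|U-I\|\le\mu$, and*

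$$
\|UAM^{-1}U^*-AM_D^{-1}\|\le\varepsilon:=2\mu\|A\|+h\|H_r^{-1}\|. \tag{4.2}
$$

*Proof.* The matrix $K$ is skew-Hermitian with norm $\|P\|$. Hence $U$ is normal, with eigenvalues $(1+it)/\sqrt{1+t^2}$ for real numbers $t$ satisfying $|t|\le2h/s$. This proves the first two claims.

Put $\Pi=XX^*$ and $\Pi_r=V_rV_r^*$. Since $K^2$ commutes with $\Pi_r$ and $(I+K)V_r=V_r+\widehat V_rP$, we have $U\Pi_rU^*=\Pi$. The definitions give

$$
AM_D^{-1}=\Pi+A(I-\Pi),\qquad
AM^{-1}=\Pi_r+A(I-\Pi_r)+RH_r^{-1}V_r^*.
$$

Therefore

$$
UAM^{-1}U^*-AM_D^{-1}=(UAU^*-A)(I-\Pi)+URH_r^{-1}V_r^*U^*.
$$

The two terms have norms at most $2\mu\|A\|$ and $h\|H_r^{-1}\|$. ∎

In the notation of [10], $\mu=h\varphi(V_r)$ and $U=ZV^*$. (For $Z$ to be unitary, the first factor in [10, (4.12)] should read $\widehat V_r-V_rP^*$.) Thus (4.2) implies [10, Thm. 4.3], where the coefficient of $\|A\|$ is at least $4\mu$.

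**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, let $\delta>\varepsilon$, with $\varepsilon$ as in (4.2). Let $\rho_k$ and $r_k=p_k(AM_D^{-1})b$ be the GMRES residuals for $AM^{-1}y=b$ and $AM_D^{-1}y=b$. Let $L_\delta$ be the length of the boundary of $\Omega=\sigma_\delta(AM_D^{-1})$. Then*

$$
\frac{\|\rho_k\|}{\|b\|}\le\frac{L_\delta}{2\pi(\delta-\varepsilon)}
\min_{\phi\in\mathcal P_k,\ \phi(0)=1}\ \sup_{z\in\Omega}|\phi(z)|, \tag{4.3}
$$

$$
\frac{\|\rho_k\|}{\|b\|}\le\frac{\|r_k\|}{\|b\|}
+\Big(\frac{\varepsilon+\mu\delta}{\delta-\varepsilon}\Big)\Big(\frac{L_\delta}{2\pi\delta}\Big)\sup_{z\in\Omega}|p_k(z)|. \tag{4.4}
$$

*Proof.* GMRES has the same residual norms for the pairs $(AM^{-1},b)$ and $(UAM^{-1}U^*,Ub)$. By (4.2), Theorem 2.2 gives (4.3). For (4.4), apply (2.5) with $p=p_k$, perturbed right-hand side $Ub$, and $c=b$, noting that $\|Ub-b\|\le\mu\|b\|$. ∎

Our $\varepsilon$ is no larger than the value $h\|H_r^{-1}\|+8\|A\|(\mu+\mu^2)$ in [10, (4.16)], so (4.3) implies [10, Thm. 4.4].

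## 5. A deflation example

The term $\mu\delta$ in (4.4) accounts for the rotation of $b$. It is absent from [10, Thm. 4.5], whose stated hypotheses allow any right-hand side. That statement fails in this generality.

For $0<\tau<1$, take $r=1$, $V=I$, and

$$
A=\tau\begin{bmatrix}1&0\\ \tau&1-\tau\end{bmatrix},\qquad
b=\frac1{\sqrt2}\begin{bmatrix}1\\1\end{bmatrix}.
$$

Here $J=0$ and $h=s=\tau^2$, so (4.1) holds, with $P=1$ and $X=b$. Exact deflation gives $r_1=0$ and $p_1(z)=1-z$. As $\tau\to0$, however, $AM^{-1}b\to e_1/\sqrt2$, and so $\|\rho_1\|\to1/\sqrt2$.

Fix $\delta=1$. The boundary of $\sigma_1(AM_D^{-1})$ stays in a fixed disk and lies on a compact real quartic curve. Each line meets it at most four times, so its length stays bounded by Crofton's formula. The value of $\varepsilon$ in [10, (4.16)] is $O(\tau)$. The bound of [10, Thm. 4.5] would therefore force $\|\rho_1\|\to0$, a contradiction.

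In this example the Arnoldi vector is not generated from $b$. The main theorems of [10] are unaffected.

## 6. Conclusions

The two main bounds of Sifuentes, Embree, and Morgan follow, for every $\delta>\|E\|$, from Cauchy's formula and the difference of two shifted systems. On enclosing smooth lemniscates that exclude the origin, the arc length in the first bound is the best possible constant. Under the hypotheses of section 4, a projector identity carries both bounds over to approximate deflation, once the rotation of the right-hand side is included.
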